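\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmi}{I(A\!:\!B|C)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The optimal continuity bound for the quantum conditional mutual information and its consequences for the Holevo quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact modulus of continuity of the quantum conditional mutual information $\cmi$ in terms of $d=\min\{\dim A,\dim B\}<\infty$. Between any two states at trace distance at most $\eps\leq 1-1/d$, this quantity changes by at most $2\eps\log(d-1)+2h_2(\eps)$, which is twice Audenaert's bound for the entropy. Equality is attained for every $d\geq2$ and every such $\eps$ if $\dim C\geq d^2$.

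The bound follows from a one-sided estimate which only requires that one of the two states has a marginal of rank at most $d$ on $A$, $B$, $AC$ or $BC$. The proof combines complex interpolation of families of Hilbert spaces with Loewner's theorem.

For $qqc$-states, and for the Holevo quantity of finite ensembles in finite dimensions, we obtain bounds of the same form with the square root of the relevant dimension or number of states in place of $d$. They are optimal when this number is a perfect square.
\end{abstract}

\tableofcontents

\section{Introduction}

A continuity bound tells how much an entropic quantity can change when a state is perturbed in trace distance. The first such bounds were found by Fannes for the von Neumann entropy \cite{Fannes} and by Alicki and Fannes for the conditional entropy \cite{AF}. Both are now known in optimal form. For the entropy this is due to Audenaert \cite{Aud}. For the conditional entropy, Winter's asymptotically tight bound \cite{Winter} was followed by optimal bounds for classical variables \cite{AS}, for states with equal conditioning marginals \cite{BLT,ABD}, and recently for all finite-dimensional states \cite{BCKLZ}.

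For the quantum conditional mutual information (QCMI), Shirokov \cite[Corollary 1]{Sh} proved that
\begin{equation}\label{old}
|\cmi_\rho-\cmi_\sigma|\leq 2\eps\log d+2g(\eps),
\end{equation}
where $\eps=\frac12\|\rho-\sigma\|_1$, $d=\min\{\dim A,\dim B\}$ and $g(\eps)=(1+\eps)\log(1+\eps)-\eps\log\eps$. The ratio of the two sides can approach $1$ as $d\to\infty$, but this does not determine the best bound for a given $d$. Refinements of the Alicki-Fannes-Winter method give further estimates for commuting states, including one-sided ones \cite{Sh25}. The optimal bound of \cite{BCKLZ} can be applied to both terms of $\cmi=H(A|C)-H(A|BC)$. This gives $2\eps\log(d^2-1)+2h_2(\eps)$ for $\eps\leq1-1/d^2$, and the main term is then about twice that of (\ref{old}).

In this paper we show that for arbitrary states and $\eps\leq1-1/d$
\begin{equation}\label{new}
|\cmi_\rho-\cmi_\sigma|\leq 2\eps\log(d-1)+2h_2(\eps).
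\end{equation}
If $\dim C\geq d^2$ then equality is attained for every $d\geq2$ and every $\eps$ in this range. Thus (\ref{new}) is the best possible bound in terms of $d$ and $\eps$. In particular, the optimal bound is $2h_2(\eps)$ when $A$ is a qubit and $\eps\leq1/2$.

We derive (\ref{new}) from a one-sided estimate in which only the rank of $\rho_A$, $\rho_B$, $\rho_{AC}$ or $\rho_{BC}$ is restricted. The same estimate improves the general finite-dimensional bounds of \cite{Sh} for $qqc$-states and for the Holevo quantity.

The proof compares the operators $\log\sigma_{AC}-\log\sigma_C$ and $\log\rho_{ABC}-\log\rho_{BC}$. They involve different conditioning operators, which do not commute in general. We join them by a curve that is operator monotone in its parameter, and Loewner's theorem then gives an integral representation in which the trace distance can be used pointwise.

Several ingredients come from earlier work. The curve is built by the complex interpolation of families of spaces introduced in \cite{CCRSW}. Rotated powers of states and differentiation at the edge of the strip are used as in \cite{Wilde,SBT}. The integral representation extends, in the form we need, the operator layer cake theorem of Cheng and Liu \cite{CL}, which is closely related to Frenkel's formula \cite{Frenkel}. The idea of proving continuity bounds from such representations is taken from \cite{BLT}.

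\section{Preliminaries}

Hilbert spaces are finite-dimensional or separable, and logarithms are natural. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert-Schmidt norms, and $\omega_X$ for the partial trace of an operator $\omega$ onto a subsystem $X$. Tensor factors equal to the identity are often omitted. Complex powers of a positive matrix are taken on its support. The support projector of $\rho_X$ is denoted by $\Pi_X$.

Let $H$ be the von Neumann entropy, $H(X|Y)_\omega=H(\omega_{XY})-H(\omega_Y)$ the conditional entropy and $h_2$ the binary entropy. In finite dimensions
$$
\cmi_\omega=H(A|C)_\omega-H(A|BC)_\omega .
$$
In infinite dimensions we use the extension of QCMI constructed in \cite{CMI}, which takes values in $[0,+\infty]$. We need three of its properties (see \cite[Theorem 2]{CMI} and \cite[Section 3]{Sh}):
\begin{enumerate}
\item[(I1)] it is lower semicontinuous;
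\item[(I2)] it is continuous if $\dim A<\infty$;
\item[(I3)] if $\Pi$ is a finite rank projector on $\Hs_A$, $c=\Tr\Pi\omega_A>0$ and $\omega'=c^{-1}\Pi\omega\Pi$, then $c\,\cmi_{\omega'}\leq\cmi_\omega$.
\end{enumerate}

For real $r\geq1$ and $\eps\in[0,1]$ put
$$
f_r(\eps)=\begin{cases}\eps\log(r-1)+h_2(\eps),&\eps<1-1/r,\\ \log r,&\eps\geq1-1/r.\end{cases}
$$
Audenaert's bound for the entropy in dimension $d$ is $f_d(\eps)$, and the bound of \cite{BCKLZ} for the conditional entropy is $f_{d^2}(\eps)$. We have
\begin{equation}\label{var}
f_r(\eps)=\inf_{x>0}\,\bigl[\log(r+x)-(1-\eps)\log(1+x)\bigr].
\end{equation}
Indeed, the derivative of the bracket has the sign of $\eps x+1-(1-\eps)r$. So the infimum is attained at $1+x=(1-\eps)(r-1)/\eps$ if $0<\eps<1-1/r$. It is approached as $x\to0$ if $\eps\geq1-1/r$, and as $x\to\infty$ if $\eps=0$. The function $f_r(\eps)$ is continuous in $\eps$ and, by (\ref{var}), nondecreasing in both variables.

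A real function $u$ on $(0,\infty)$ is \emph{operator monotone} if $0<\Lambda\leq\Lambda'$ implies $u(\Lambda)\leq u(\Lambda')$ for matrices of any size. By \emph{Loewner's theorem} \cite[Section V.4]{Bhatia}, such a function is smooth and
\begin{equation}\label{loewner}
u'(\lambda)=c+\int_{[0,\infty)}\frac{d\xi(s)}{(s+\lambda)^2},\qquad\lambda>0,
\end{equation}
for a unique constant $c\geq0$ and a unique positive measure $\xi$. For $u=\log$ we have $c=0$, and $\xi$ is the Lebesgue measure.

Let $\Omega$ be the strip $0\leq\re z\leq1$. A function on $\Omega$ with values in a finite-dimensional space will be called \emph{regular} if it is bounded, continuous, and holomorphic in the interior. For each $\theta\in(0,1)$ there are probability measures $\beta^\theta_0,\beta^\theta_1$ on $\mathbb{R}$ such that the \emph{Poisson formula}
\begin{equation}\label{poisson}
\varphi(\theta)=(1-\theta)\int\varphi(it)\,d\beta_0^\theta(t)+\theta\int\varphi(1+it)\,d\beta_1^\theta(t)
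\end{equation}
holds for all regular $\varphi$ \cite[Section 4.3]{BL}. Throughout the paper $w$ stands for $(1+it)/2$, $t\in\mathbb{R}$, so that $w+\bar w=1$.

\section{The optimal continuity bound for QCMI}

\subsection{Fannes-type bounds for QCMI}

For a state $\rho$ of a finite-dimensional system $ABC$ define
\begin{equation}\label{N}
N(\rho)=\sup_{t\in\mathbb{R}}\left\|\rho^{1/2}\rho_{BC}^{-w}\,\rho_C^{w}\,\rho_{AC}^{-w}\,\rho^{1/2}\right\|_2^2 .
\end{equation}
Its logarithm is a version of the R\'enyi conditional mutual information of order 2 (cf.\ \cite{BSW}). All our upper bounds come from the following estimate, which is proved in Section \ref{proof}.

\begin{proposition}\label{P1}
Let $\rho$ and $\sigma$ be states of a finite-dimensional system $ABC$ with $\frac12\|\rho-\sigma\|_1\leq\eps\leq1$. If $N(\rho)\leq r^2$, where $r\geq1$, then
$$
\cmi_\rho-\cmi_\sigma\leq2f_r(\eps).
$$
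\end{proposition}

Our main result follows by estimating $N(\rho)$.

\begin{theorem}\label{T1}
Let $\rho$ and $\sigma$ be states of a system $ABC$, possibly infinite-dimensional, with $\frac12\|\rho-\sigma\|_1\leq\eps\leq1$.

\emph{A)} If $\rank\rho_X\leq d<\infty$, where $X$ is one of $A$, $B$, $AC$, $BC$, then
\begin{equation}\label{semi}
\cmi_\rho\leq\cmi_\sigma+2f_d(\eps).
\end{equation}
If, in addition, $\rho$ is separable between $X$ and the rest of the system, then $f_d$ in (\ref{semi}) can be replaced by $f_{\sqrt d}$.

\emph{B)} If $d=\min\{\dim A,\dim B\}<\infty$ then
\begin{equation}\label{main}
|\cmi_\rho-\cmi_\sigma|\leq2f_d(\eps).
\end{equation}
If $\dim C\geq d^2$ then for every $\eps\in[0,1]$ there are commuting states at trace distance at most $\eps$ for which (\ref{main}) is an equality.
\end{theorem}

\begin{proof}
A) Put $r=d$ in the general case and $r=\sqrt d$ in the separable case. In finite dimensions the claim follows from Proposition \ref{P1} and Lemma \ref{L1} below.

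In the general case take sequences $\Pi'_n$, $\Pi''_k$, $\Pi'''_k$ of finite rank projectors increasing to the identities of $A$, $B$, $C$. For $\omega=\rho,\sigma$ let $\omega^{n,k}$ be the normalized compression of $\omega$ by $\Pi'_n\otimes\Pi''_k\otimes\Pi'''_k$, and let $\omega^n$ be its normalized compression by $\Pi'_n$. These states are defined for large $n$ and $k$.

The state $\rho^{n,k}_X$ is dominated by a multiple of a compression of $\rho_X$, so its rank is at most $d$. Local compressions also preserve separability. Hence the finite-dimensional result applies to $\rho^{n,k}$ and $\sigma^{n,k}$. Letting $k\to\infty$ and using (I2), we get
$$
\cmi_{\rho^n}\leq\cmi_{\sigma^n}+2f_r\bigl(\tfrac12\|\rho^n-\sigma^n\|_1\bigr).
$$
Now let $n\to\infty$, using (I1) for $\rho$ and (I3) for $\sigma$.

B) QCMI is finite in this case, and (\ref{main}) follows by applying (\ref{semi}) in both directions.

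For optimality it suffices to consider $d\geq2$ and $\eps\leq1-1/d$, since $f_d$ is constant afterwards. Put $\delta=\eps/(d^2-d)$. Define two probability distributions on $\{1,\dots,d^2\}^2$ by listing their nonzero entries:
\begin{equation}\label{PQ}
\begin{aligned}
P(x,x)&=Q(x,x)=(1-\eps)/d, && x\leq d,\\
P(x,x)&=\delta, && x>d,\\
Q(x,y)&=\delta, && x,y\leq d,\ x\neq y.
\end{aligned}
\end{equation}
Their total variation distance is $\eps$, and both have Shannon entropy $\log d+f_d(\eps)$. The distribution $P$ is concentrated on the diagonal, while both marginals of $Q$ are uniform on $d$ points. So their mutual informations are
\begin{equation}\label{IPQ}
I_P=\log d+f_d(\eps),\qquad I_Q=\log d-f_d(\eps).
\end{equation}

Passing to subspaces, assume that $C=C_1C_2$ and that $A,B,C_1,C_2$ all have dimension $d$. Let $\Phi_1,\dots,\Phi_{d^2}$ be the projectors onto an orthonormal basis of maximally entangled vectors in $\mathbb{C}^d\otimes\mathbb{C}^d$. Put
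$$
\rho=\sum_{x,y}P(x,y)\,\Phi_x^{AC_1}\otimes\Phi_y^{BC_2},\qquad
\sigma=\sum_{x,y}Q(x,y)\,\Phi_x^{AC_1}\otimes\Phi_y^{BC_2}.
$$
These states commute and are at trace distance $\eps$. The entropies of $\rho_{AC}$ and $\rho_{BC}$ exceed the entropies of the two marginals of $P$ by $\log d$. Moreover, $H(\rho_C)=2\log d$ and $H(\rho)$ is the entropy of $P$. Hence $\cmi_\rho=I_P$, and likewise $\cmi_\sigma=I_Q$. By (\ref{IPQ}) the difference is $2f_d(\eps)$.
\end{proof}

\begin{lemma}\label{L1}
Let $\rho$ be a state of a finite-dimensional system $ABC$ with $\rank\rho_X\leq d$, where $X$ is one of $A$, $B$, $AC$, $BC$. Then $N(\rho)\leq d^2$. If $\rho$ is also separable between $X$ and the rest of the system, then $N(\rho)\leq d$.
\end{lemma}

\begin{proof}
Let $J\geq0$ be an operator on a bipartite system $XY$ with $J=\Pi J\Pi$, where $\Pi$ is a projector on $\Hs_X$ of rank at most $d$. Then
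\begin{equation}\label{dom}
J\leq k\,\Pi\otimes J_Y,
\end{equation}
with $k=d$ in general and $k=1$ if $J$ is separable. The separable case is clear term by term. In the general case it suffices to take $J=|v\rangle\langle v|$ with $v=\sum_je_j\otimes v_j$, where $\{e_j\}$ is an orthonormal basis of the range of $\Pi$. Then $J\leq d\sum_j|e_j\rangle\langle e_j|\otimes|v_j\rangle\langle v_j|\leq d\,\Pi\otimes J_Y$ by the Cauchy-Schwarz inequality.

Put
\begin{equation}\label{bJ}
b_t=\rho_{BC}^{-\bar w}\,\rho\,\rho_{BC}^{-w},\qquad J_t=\rho_{AC}^{-w}\,\rho\,\rho_{AC}^{-\bar w}.
\end{equation}
Then $\Tr_Ab_t=\Pi_{BC}$ and $\Tr_BJ_t=\Pi_{AC}$, and the squared norm in (\ref{N}) equals $N_t=\Tr b_t\,\rho_C^wJ_t\rho_C^{\bar w}$. Note that $b_t$ inherits separability between $A$ and $BC$ from $\rho$, and $J_t$ inherits separability between $AC$ and $B$.

If $X=A$ then (\ref{dom}) gives $b_t\leq k\,\Pi_A\otimes I_{BC}$. Therefore
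$$
N_t\leq k\Tr\Pi_A\,\rho_C^w\Pi_{AC}\rho_C^{\bar w}\leq k\Tr(\Pi_A\otimes\rho_C)\leq kd .
$$
If $X=AC$ then (\ref{dom}) gives $J_t\leq k\,I_{AC}\otimes(J_t)_B$, and $\Tr J_t=\rank\rho_{AC}\leq d$. Therefore
$$
N_t\leq k\Tr b_t\bigl(I_A\otimes(J_t)_B\otimes\rho_C\bigr)\leq k\Tr J_t\leq kd .
$$
Taking the adjoint in (\ref{N}) exchanges $A$ with $B$ and $t$ with $-t$. This covers $X=B$ and $X=BC$.
\end{proof}

\begin{remark}
Since $h_2(\eps)<g(\eps)$ for $\eps>0$ and $f_r$ is constant after $1-1/r$, we have
\begin{equation}\label{cmp}
f_r(\eps)<\eps\log r+g(\eps),\qquad 0<\eps\leq1 .
\end{equation}
So (\ref{main}) is strictly stronger than (\ref{old}) for all $d$ and all $\eps>0$. As $\eps\to0$, the difference between the two bounds is $2\eps\log\frac d{d-1}+O(\eps^2)$. The optimality assertion shows that the factor $2$ in front of $h_2(\eps)$ is necessary in every dimension $d\geq2$. For the mutual information (trivial $C$), (\ref{main}) also improves the bound $f_d(\eps)+f_{d^2}(\eps)$ obtained by combining \cite{Aud} and \cite{BCKLZ}.
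\end{remark}

A \emph{$qqc$-state} is a state of the form $\sum_{i=1}^mp_i\rho^i_{AC}\otimes|i\rangle\langle i|$, where $\{|i\rangle\}_{i=1}^m$ is a fixed orthonormal basis of $\Hs_B$. For such states \cite[Corollary 2]{Sh} gives the bound $\eps\log d+2g(\eps)$ with $d=\min\{\dim AC,m\}$. By (\ref{cmp}), the following bound is smaller for all $\eps>0$.

\begin{corollary}\label{C1}
Let $\rho$ and $\sigma$ be $qqc$-states with $\frac12\|\rho-\sigma\|_1\leq\eps\leq1$, and let $d=\min\{\dim AC,m\}<\infty$. Then
$$
|\cmi_\rho-\cmi_\sigma|\leq2f_{\sqrt d}(\eps).
$$
If $d$ is a perfect square and $C$ is trivial, equality is attained for every $\eps$.
\end{corollary}

\begin{proof}
Both states are separable between $AC$ and $B$, so Theorem \ref{T1}A applies in both directions. For equality take the diagonal states of $AB$ given by (\ref{PQ}), with $\sqrt d$ in place of $d$.
\end{proof}

\subsection{The logarithm of a family of positive operators}

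In this subsection all spaces are finite-dimensional. A \emph{weight} on $\Hs$ is a continuous family $W=\{W_t\}_{t\in\mathbb{R}}$ of operators such that $c_1I\leq W_t\leq c_2I$ for some constants $c_1,c_2>0$. Sums of weights and inequalities between them are understood pointwise in $t$.

For $\theta\in(0,1)$ and a regular function $\varphi:\Omega\to\Hs$ put
$$
\mathcal{E}^\theta_W(\varphi)=(1-\theta)\int\|\varphi(it)\|^2d\beta^\theta_0(t)+\theta\int\langle\varphi(1+it)|W_t|\varphi(1+it)\rangle\,d\beta_1^\theta(t).
$$
Define a positive operator $M_\theta[W]$ on $\Hs$ by
\begin{equation}\label{M}
\langle v|M_\theta[W]|v\rangle=\inf\bigl\{\mathcal{E}_W^\theta(\varphi):\ \varphi\text{ regular},\ \varphi(\theta)=v\bigr\}.
\end{equation}
The right-hand side is indeed a quadratic form in $v$. It is the squared distance from the constant function $v$ to the subspace $\{\varphi:\varphi(\theta)=0\}$ in the Hilbert space obtained by completion with respect to $\mathcal{E}^\theta_W$. This is the Hilbert space case of the construction in \cite{CCRSW}. We verify below all the properties that we use.

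Clearly $M_\theta[W]$ is monotone in $W$. Also $M_\theta[I]=I$: one inequality comes from constant $\varphi$, and the other from (\ref{poisson}) and convexity of the squared norm.

Suppose that $Z$ and $Z^{-1}$ are regular operator-valued functions and that $Z(it)$ is unitary for all $t$. Substituting $Z\varphi$ for $\varphi$ in (\ref{M}) gives
\begin{equation}\label{cov}
M_\theta\bigl[\{Z(1+it)^*W_tZ(1+it)\}\bigr]=Z(\theta)^*M_\theta[W]Z(\theta).
\end{equation}
Taking $Z(z)=c^{z/2}I$ we obtain $M_\theta[cW]=c^\theta M_\theta[W]$. Consequently $c_1^\theta I\leq M_\theta[W]\leq c_2^\theta I$, and the sequence $n(M_{1/n}[W]-I)$ is bounded.

Fix a free ultrafilter $\mathcal{U}$ on $\mathbb{N}$, the same for all spaces and weights, and define the Hermitian operator
$$
\Log W=\lim_{n\to\mathcal{U}}\,n\bigl(M_{1/n}[W]-I\bigr).
$$
The ultrafilter only spares us a proof that the ordinary limit exists.

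\begin{lemma}\label{L2}
\emph{a)} If $W\leq W'$ then $\Log W\leq\Log W'$.

\emph{b)} $\Log(cW)=\Log W+(\log c)I$ for every $c>0$.

\emph{c)} If $W_t=R_2^{-\bar w}R_1R_2^{-w}$ with $R_1,R_2>0$, then $\Log W=\log R_1-\log R_2$.

\emph{d)} For any weights $a,b$ and any state $\tau$, the function $\lambda\mapsto\Tr\tau\Log(a+\lambda b)$ is operator monotone on $(0,\infty)$ and continuous at $\lambda=0$.
\end{lemma}

\begin{proof}
Assertions a) and b) follow from the corresponding properties of $M_\theta$. For c), apply (\ref{cov}) to the weight $I$ with $Z(z)=R_1^{z/2}R_2^{-z/2}$. This gives $M_\theta[W]=R_2^{-\theta/2}R_1^\theta R_2^{-\theta/2}$, and it remains to differentiate at $\theta=0$.

d) Denote the function by $u$. Let $\Lambda=\sum_j\lambda_j|e_j\rangle\langle e_j|$ be a positive definite matrix on $\mathbb{C}^k$. The weight $a\otimes I+b\otimes\Lambda$ on $\Hs\otimes\mathbb{C}^k$ is the orthogonal direct sum of the weights $a+\lambda_jb$, and the minimization in (\ref{M}) splits accordingly. Hence
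$$
\Log(a\otimes I+b\otimes\Lambda)=\sum_j\Log(a+\lambda_jb)\otimes|e_j\rangle\langle e_j| .
$$
By a), the left-hand side is monotone in $\Lambda$. The positive map $Y\mapsto\Tr_\Hs[(\tau\otimes I)Y]$ sends it to $u(\Lambda)$, so $u$ is operator monotone. Continuity at $0$ follows from a) and b), since $a\leq a+\lambda b\leq(1+c\lambda)a$ for some constant $c$.
\end{proof}

The next lemma gives upper bounds for $\Log W$ by means of trial functions.

\begin{lemma}\label{L3}
Let $W$ be a weight, $\tau$ a state and $c>0$. Let $F$ be an entire operator-valued function, bounded on $\Omega$, such that $F(0)=\tau^{1/2}$ and
$$
\|F(it)\|_2\leq1,\qquad\Tr F(1+it)^*W_tF(1+it)\leq c\qquad\text{for all }t.
$$
Then $\Tr\tau\Log W\leq\log c-2\re\Tr\tau^{1/2}F'(0)$.
\end{lemma}

\begin{proof}
By Lemma \ref{L2}b we may assume that $c=1$. Using the columns of $F$ in (\ref{M}) and summing, we get $\Tr F(\theta)^*M_\theta[W]F(\theta)\leq1$. Equivalently,
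$$
\Tr F(\theta)^*\,\frac{M_\theta[W]-I}{\theta}\,F(\theta)+\frac{\|F(\theta)\|_2^2-\|F(0)\|_2^2}{\theta}\leq0 .
$$
Put $\theta=1/n$ and pass to the limit along $\mathcal{U}$.
\end{proof}

The trace distance enters the proof only through the following lemma. For positive numbers $a,b$ and $\eps=0$ it reduces to the Cauchy-Schwarz inequality $(1+\lambda b/a)(1+\kappa a/b)\geq(1+\sqrt{\lambda\kappa})^2$.

\begin{lemma}\label{L4}
Let $a,b$ be weights and let $\rho,\sigma$ be states with $\frac12\|\rho-\sigma\|_1\leq\eps\leq1$. Then for all $\lambda,\kappa>0$
\begin{multline}\label{key}
\Tr\sigma\bigl[\Log(a+\lambda b)-\Log a\bigr]+\Tr\rho\bigl[\Log(b+\kappa a)-\Log b\bigr]\\
\geq2(1-\eps)\log\bigl(1+\sqrt{\lambda\kappa}\bigr).
\end{multline}
\end{lemma}

\begin{proof}
For a state $\tau$ put $u_\tau(x)=\Tr\tau\Log(a+xb)$ and $v_\tau(x)=\Tr\tau\Log(b+xa)$. Both functions are operator monotone by Lemma \ref{L2}d. So is $\tilde u_\tau(x)=-v_\tau(1/x)$, because inversion reverses the order of positive definite matrices. By Lemma \ref{L2}b,
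$$
u_\tau(x)+\tilde u_\tau(x)=\log x .
$$
By uniqueness in (\ref{loewner}), the constants of $u_\tau$ and $\tilde u_\tau$ vanish and their measures add up to the Lebesgue measure. Hence there is a measurable function $p_\tau:(0,\infty)\to[0,1]$, unique up to a null set, such that
$$
u'_\tau(x)=\int_0^\infty\frac{p_\tau(s)\,ds}{(s+x)^2},\qquad
v'_\tau(x)=\frac{\tilde u_\tau'(1/x)}{x^2}=\int_0^\infty\frac{(1-p_\tau(s))\,ds}{(1+xs)^2}.
$$
We integrate these formulae from $0$, using the continuity in Lemma \ref{L2}d. The left-hand side of (\ref{key}) then becomes
\begin{equation}\label{layer}
\int_0^\infty\left[p_\sigma(s)\,\frac{\lambda}{s(s+\lambda)}+(1-p_\rho(s))\,\frac{\kappa}{1+\kappa s}\right]ds .
\end{equation}

By the Jordan decomposition, $\rho+\eps'\tau_-=\sigma+\eps'\tau_+$ for some states $\tau_\pm$ and some $\eps'\in[0,\eps]$. Since $u_\tau$ is linear in $\tau$, uniqueness in (\ref{loewner}) gives $p_\rho+\eps'p_{\tau_-}=p_\sigma+\eps'p_{\tau_+}$ almost everywhere. Thus the nonnegative functions $p_\sigma$ and $1-p_\rho$ have sum at least $1-\eps$. So (\ref{layer}) is at least
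$$
(1-\eps)\int_0^\infty\min\left\{\frac{\lambda}{s(s+\lambda)},\frac{\kappa}{1+\kappa s}\right\}ds .
$$
The second entry of the minimum is the smaller one exactly when $s<s_0=\sqrt{\lambda/\kappa}$. Therefore the integral equals
$$
\log(1+\kappa s_0)+\log(1+\lambda/s_0)=2\log\bigl(1+\sqrt{\lambda\kappa}\bigr).\qedhere
$$
\end{proof}

\begin{remark}
If the weights $a$ and $b$ do not depend on $t$, then $\Log$ is the usual logarithm. In this case the layer cake theorem \cite[Theorem B.1]{CL} identifies $p_\tau(s)$ as the expectation in $\tau$ of the projector onto the positive part of $sb-a$. We need the dependence on $t$ because the two conditional entropies in QCMI have different conditioning operators.
\end{remark}

\subsection{Proof of Proposition \ref{P1}}\label{proof}

The assumption $N(\rho)\leq r^2$ does not involve $\sigma$. So, by continuity of QCMI and of $f_r$, we may assume that $\sigma>0$. Fix $\lambda,\kappa,\delta>0$, put $\gamma=\rho_{BC}+I_{BC}-\Pi_{BC}>0$, and define weights on $\Hs_{ABC}$ by
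$$
a_t=I_B\otimes\sigma_C^{-\bar w}\sigma_{AC}\,\sigma_C^{-w},\qquad
b^\delta_t=\gamma^{-\bar w}(\rho+\delta I)\gamma^{-w}=b_t+\delta\gamma^{-1},
$$
where $b_t$ is given by (\ref{bJ}). Note that
\begin{equation}\label{ptr}
\Tr_Aa_t=I_{BC},\qquad\Tr_Ab_t\leq I_{BC}.
\end{equation}
By Lemma \ref{L2}c,
\begin{equation}\label{ends}
\begin{aligned}
\Tr\sigma\Log a&=\Tr\sigma(\log\sigma_{AC}-\log\sigma_C)=-H(A|C)_\sigma,\\
\Tr\rho\Log b^\delta&=\Tr\rho\bigl(\log(\rho+\delta I)-\log\gamma\bigr)\geq-H(A|BC)_\rho .
\end{aligned}
\end{equation}
We estimate the two terms of (\ref{key}) for the weights $a$ and $b^\delta$. The terms $O(\delta)$ below are uniform in $t$.

\smallskip
\emph{The term with $\sigma$.} Take $F(z)=\sigma_{BC}^{z/2}\sigma^{(1-z)/2}$. Then $F(0)=\sigma^{1/2}$, $\|F(it)\|_2=1$, and
$$
2\re\Tr\sigma^{1/2}F'(0)=\Tr\sigma(\log\sigma_{BC}-\log\sigma)=H(A|BC)_\sigma .
$$
Moreover, $F(1+it)F(1+it)^*=I_A\otimes\sigma_{BC}$. So (\ref{ptr}) gives
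$$
\Tr F(1+it)^*(a_t+\lambda b_t^\delta)F(1+it)\leq1+\lambda+O(\delta).
$$
By Lemma \ref{L3} and (\ref{ends}),
\begin{equation}\label{first}
\Tr\sigma\bigl[\Log(a+\lambda b^\delta)-\Log a\bigr]\leq\log(1+\lambda+O(\delta))+\cmi_\sigma .
\end{equation}

\smallskip
\emph{The term with $\rho$.} Take $G(z)=\rho_C^{z/2}\rho_{AC}^{-z/2}\rho^{1/2}$. Since $\Pi_C$ and $\Pi_{AC}$ act as the identity on the support of $\rho$, we have $G(0)=\rho^{1/2}$, $\|G(it)\|_2\leq1$, and
$$
2\re\Tr\rho^{1/2}G'(0)=\Tr\rho(\log\rho_C-\log\rho_{AC})=H(A|C)_\rho .
$$
By definition (\ref{N}),
$$
\Tr G(1+it)^*b_tG(1+it)=\left\|\rho^{1/2}\rho_{BC}^{-w}\rho_C^w\rho_{AC}^{-w}\rho^{1/2}\right\|_2^2\leq r^2 .
$$
Furthermore,
$$
\Tr_B\,G(1+it)G(1+it)^*=\rho_C^w\Pi_{AC}\rho_C^{\bar w}\leq I_A\otimes\rho_C .
$$
Since $a_t$ acts trivially on $B$, this and (\ref{ptr}) give $\Tr G(1+it)^*a_tG(1+it)\leq1$. By Lemma \ref{L3} and (\ref{ends}),
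\begin{equation}\label{second}
\Tr\rho\bigl[\Log(b^\delta+\kappa a)-\Log b^\delta\bigr]\leq\log(r^2+\kappa+O(\delta))-\cmi_\rho .
\end{equation}

\smallskip
Add (\ref{first}) and (\ref{second}), apply Lemma \ref{L4} and let $\delta\to0$. We obtain
$$
\cmi_\rho-\cmi_\sigma\leq\log\bigl[(1+\lambda)(r^2+\kappa)\bigr]-2(1-\eps)\log\bigl(1+\sqrt{\lambda\kappa}\bigr).
$$
For $\lambda=x/r$ and $\kappa=rx$ with $x>0$, the right-hand side equals
$$
2\bigl[\log(r+x)-(1-\eps)\log(1+x)\bigr].
$$
By (\ref{var}), its infimum over $x$ is $2f_r(\eps)$. \hfill$\square$

\section{On continuity of the Holevo quantity}

The Holevo quantity of an ensemble $\mu=\{p_i,\rho_i\}_{i=1}^m$ with average state $\bar\rho$ is $\chi(\mu)=H(\bar\rho)-\sum_ip_iH(\rho_i)$. As in \cite{Sh}, we measure the distance from $\mu$ to an ensemble $\nu=\{q_j,\sigma_j\}_{j=1}^n$ by the metric of Oreshkov and Calsamiglia \cite{OC},
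$$
D_*(\mu,\nu)=\frac12\min\sum_{i,j}\|P_{ij}\rho_i-Q_{ij}\sigma_j\|_1 .
$$
The minimum is over nonnegative arrays with $\sum_jP_{ij}=p_i$ and $\sum_iQ_{ij}=q_j$. This metric does not exceed $\frac12\sum_i\|p_i\rho_i-q_i\sigma_i\|_1$ or the Kantorovich distance \cite[Section 4.1]{Sh}, so either of them may be used in its place below.

For $\eps=D_*(\mu,\nu)$, Proposition 5 of \cite{Sh} bounds $|\chi(\mu)-\chi(\nu)|$ by $\eps\log d+2g(\eps)$ in dimension $d$, and by $\eps\log(mn)+2g(\eps)$. By (\ref{cmp}), the next proposition improves both bounds for finite ensembles in finite dimensions. It also replaces the product $mn$ by $\max\{m,n\}$.

\begin{proposition}\label{P2}
Let $\mu$ and $\nu$ be ensembles of $m<\infty$ and $n<\infty$ states on a space of dimension $d<\infty$, with $D_*(\mu,\nu)\leq\eps\leq1$.

\emph{A)} If $k=\min\{m,\rank\bar\rho\}$ then $\chi(\mu)-\chi(\nu)\leq2f_{\sqrt k}(\eps)$.

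\emph{B)} If $k=\min\{d,\max\{m,n\}\}$ then $|\chi(\mu)-\chi(\nu)|\leq2f_{\sqrt k}(\eps)$.

If $k$ is a perfect square, then for every $\eps$ both bounds are attained by ensembles of at most $k$ states in dimension $k$.
\end{proposition}

\begin{proof}
Take arrays attaining the minimum in $D_*(\mu,\nu)$ and consider the states
$$
\hat\rho_{AB}=\sum_{i,j}P_{ij}\rho_i\otimes|ij\rangle\langle ij|,\qquad
\hat\sigma_{AB}=\sum_{i,j}Q_{ij}\sigma_j\otimes|ij\rangle\langle ij| .
$$
Their trace distance is at most $\eps$, and their mutual informations are $\chi(\mu)$ and $\chi(\nu)$. For $\hat\rho$ and trivial $C$, the operator in (\ref{N}) is block diagonal, with blocks $P_{ij}^{1-w}\rho_i^{1/2}\bar\rho^{\,-w}\rho_i^{1/2}$. Its squared norm is therefore
$$
\sum_{i=1}^m\Tr\rho_iE_i,\qquad\text{where}\quad E_i=p_i\,\bar\rho^{\,-w}\rho_i\,\bar\rho^{\,-\bar w}.
$$
The positive operators $E_i$ add up to the support projector of $\bar\rho$. Using $E_i\leq I$ we see that the sum is at most $m$. Using $\rho_i\leq I$ we see that it is at most $\rank\bar\rho$. So A follows from Proposition \ref{P1}, and B follows by applying A in both directions.

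For equality take the distributions (\ref{PQ}) with $\sqrt k$ in place of $d$. Regard $y$ as the label and the conditional distribution of $x$ as a diagonal state. The two resulting ensembles are at distance at most $\eps$, and their Holevo quantities are $I_P$ and $I_Q$.
\end{proof}

\section{Concluding remarks}

Theorem \ref{T1}B gives the best bound that depends only on $d$ and $\eps$. The extremal states that we construct use a conditioning system of dimension $d^2$. The bound remains valid for smaller $C$, and in particular for the quantum mutual information, but we do not claim that it is optimal there. Nor do we claim optimality in Corollary \ref{C1} and Proposition \ref{P2} when the relevant number is not a perfect square.

If $\rho_{AC}=\sigma_{AC}$ or $\rho_{BC}=\sigma_{BC}$, the factor $2$ in front of $g(\eps)$ in (\ref{old}) can be dropped \cite{Sh}. For small $\eps$ that special bound is smaller than (\ref{main}), and it is the one behind the estimates for channel capacities in \cite{Sh}. These estimates and the energy-constrained bounds of \cite{Sh} are not addressed here.

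\end{document}
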